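# Growth curves: minimax rates when the ages are discretized and ordered

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $J$ individuals is measured, with Gaussian error, at $n$ independent random ages. The ages are not kept: one knows only the order of the measurements and which of $B$ equal age classes contains each of them. The individual curves are independent, with an arbitrary common law on a Hölder ball of smoothness $s>0$. For a smooth positive density of the ages, known or unknown, we determine the minimax integrated squared risk for the mean curve, up to constants, for all $n$, $J$ and $B$.

When the ages are uniform and only their order is kept, this risk is $J^{-1}+\{n\min(n,\log(e+J))\}^{-s}$, and a linear estimate attains it. If $\{n\log(e+J)\}^s\le J\le e^n$, no estimate has a better rate even when all individuals share one curve. For $s\ge1$, the same formula gives the minimax risk for the Wasserstein barycentre of random distributions whose quantile functions lie in a Hölder ball.

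*AMS Subject Classification:* Primary 62G08; secondary 62C20, 62G30

*Key words:* Growth curves; minimax risk; nonparametric mixed effects model; order statistics; rounded ages

## 1. Introduction

A longitudinal study follows $J$ individuals over time, and a first aim of its analysis is to extract the evolution that they share. Parametric mixed effects models serve this purpose (Laird and Ware, 1982), and Boularan, Ferré and Vieu (1994) proposed a fully nonparametric version. In our notation their model is

$$Y_i^j=X^j(T_i^j)+\varepsilon_i^j,\qquad X^j=m+Z^j,\qquad i=1,\dots,n,\quad j=1,\dots,J, \tag{1.1}$$

where $m$ is the mean curve, $Z^j$ is a centred individual component and the ages $T_i^j$ are random. The best possible accuracy for $m$ was found later by Cai and Yuan (2011). For Sobolev curves of smoothness $s$, and with $N=nJ$, the minimax integrated squared risk is of order

$$J^{-1}+N^{-2s/(2s+1)}. \tag{1.2}$$

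This theory has since been developed for other losses and sampling schemes (Berger et al., 2023; Patilea and Saidi, 2026) and for the individual curves (Horiguchi et al., 2023).

These results take the time scale to be observed exactly. Boularan et al. remarked that the usual growth tables, in which everybody seems to be measured at the same ages, really come from random ages that were "discretized and ordered". As they note, ordering does not change an estimate that is a sum over (age, height) pairs. After discretization, however, these pairs are no longer available, and the order becomes a source of information. This raises two questions: how much does discretization lose, and how much does the order give back?

We answer both, up to constants, for all values of $n$, $J$ and the number $B$ of age classes. Suppose that the density of the ages is known, smooth and positive. Without the order, discretization adds $B^{-2s}$ to (1.2). With the order, it adds only

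$$(Bn\ell)^{-s},\qquad \ell=\log(e+JB^{-2s}), \tag{1.3}$$

as long as $\ell\le n/B$. Beyond this range the information comes from the individuals measured most often in one class. The added term finally stops at $(Bn)^{-2s}$, however large $J$ is. In particular, with no ages at all ($B=1$), the rate $1/J$ is attainable if and only if $n\gtrsim J^{1/s}/\log(e+J)$. With exact ages the condition is $n\gtrsim J^{1/(2s)}$. Losing the ages therefore squares the required number of visits, up to a logarithm.

Several earlier works are close to ours. For a single curve, regression on ranks was studied by Yang (1981) and Stute (1984), and the recovery of band-limited signals from ordered samples by Kumar (2015). Nominal ages resemble Berkson errors (Delaigle et al., 2006), but here the errors of one individual are strongly dependent. Our weights are those of the sample L-moments (Sillitto, 1969; Hosking, 1990; Serfling and Xiao, 2007), and their variances follow from a spectral formula of Derriennic (1981). For increasing curves without noise, $m$ is the quantile function of a Wasserstein barycentre. Bigot et al. (2018) gave upper risk bounds for that problem and a lower bound of order $1/J$. We obtain its joint dependence on $n$ and $J$ over Hölder balls with $s\ge1$.

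The main difficulty lies in the lower bounds. The heights carry information on the missing ages, so one must exclude every nonlinear way of using them as a clock. We give two constructions. The first matches moments, as is done for binomial mixtures, where the scales $1/n$ and $(n\log J)^{-1/2}$ also occur (Vinayak et al., 2019). The second continues the likelihood analytically in the phase of an oscillating curve. Both are related in spirit to the even–odd construction and the Fourier argument used by Rivkin et al. (2025) for a deletion channel.

The estimates are defined in Section 2, and the results are stated in Section 3. Section 4 illustrates the orders of magnitude, and Section 5 contains the proofs. Although we speak of ages and heights, the results apply to any covariate that is rounded and ranked within independent groups.

## 2. Rank estimates

In (1.1), the curves $X^j$ are i.i.d. with mean $m$. For each $j$, the ages $T_1^j<\dots<T_n^j$ are the order statistics of $n$ independent draws from a density $f$ on $[0,1]$, with distribution function $F$. The curves, the $J$ samples of ages and the errors are all independent. The age classes are $I_b=[(b-1)/B,b/B)$, $b=1,\dots,B$. For each $(i,j)$ we observe $Y_i^j$ and the class containing $T_i^j$.

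We write $\mu=n/B$, and we let $G_b:I_b\to[0,1]$ be the conditional distribution function of an age in $I_b$. The estimates use a constant $A\ge2$ such that $1/A\le f\le A$, and an integer $R\ge1$.

Let $\phi_0,\phi_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. For $l<\nu$, define weights $w_{li}^{\nu}$ by the Bernstein expansion

$$\phi_l(u)=\sum_{i=1}^{\nu}w_{li}^{\nu}\binom{\nu-1}{i-1}u^{i-1}(1-u)^{\nu-i}. \tag{2.1}$$

Fix an integer $1\le k\le n$. Suppose that individual $j$ has $\nu=\nu_b^j\ge k$ measurements in $I_b$, and call them $Y^j_{b,1},\dots,Y^j_{b,\nu}$ in chronological order. Put

$$\hat x_b^j(u)=\sum_{l<k}\phi_l(u)\,\frac1\nu\sum_{i=1}^{\nu}w_{li}^{\nu}Y^j_{b,i}. \tag{2.2}$$

Let $\hat g_b$ be the average of the $\hat x_b^j$ over the individuals for which

$$\nu_b^j\ge\nu_0:=\max\{k,\lceil\mu/(2A)\rceil\},$$

with $\hat g_b=0$ if there are none. The *rank estimate* is

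$$\hat m_k(t)=\hat g_b(G_b(t)),\qquad t\in I_b. \tag{2.3}$$

We also need an estimate that ignores the order. At the class boundaries one can compute

$$\hat F(t)=\frac1N\sum_{i,j}\mathbf 1\{T_i^j<t\},\qquad \hat\Gamma(t)=\frac1N\sum_{i,j}Y_i^j\,\mathbf 1\{T_i^j<t\}.$$

Let $h\le1$ be a positive multiple of $1/B$, and suppose first that $Rh\le1$. For each $b$, choose $R+1$ boundaries with spacing $h$ that span an interval containing $I_b$. Interpolate $\hat F$ and $\hat\Gamma$ at these nodes by polynomials of degree at most $R$. Call their derivatives on $I_b$, respectively, $\tilde f_h$ and $\tilde g_h$, and truncate $\tilde f_h$ to $[1/A,A]$. The *class estimate* is

$$\tilde m_h=\tilde g_h/\tilde f_h. \tag{2.4}$$

If $Rh>1$, we set $\tilde f_h=1$ and $\tilde m_h=0$.

When $f$ is unknown, $G_b$ is replaced in (2.3) by the distribution function $\hat G_b$ on $I_b$ whose density is proportional to $\tilde f_{1/B}$.

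## 3. Minimax properties

For $s>0$, put $r=\lceil s\rceil-1$, and let $[x]_s$ be the Hölder constant of order $s-r$ of $x^{(r)}$. The ball $\Sigma(s,L)$ consists of the functions on $[0,1]$ for which $[x]_s$ and $\|x^{(q)}\|_\infty$, $0\le q\le r$, are at most $L$. We assume that

$$X^j\in\Sigma(s,L)\quad\text{almost surely}, \tag{3.1}$$

and we denote by $\mathcal P$ the set of all laws satisfying (3.1). For the design we assume that

$$f\in\Sigma(\beta,A)\ \text{ for some given }\beta\ge s,\qquad f\ge1/A, \tag{3.2}$$

and we take $R=\lceil\beta\rceil$. For the errors we assume that

$$\varepsilon_i^j\sim N(0,\sigma^2),\qquad\sigma>0. \tag{3.3}$$

The norm $\|\cdot\|$ is that of $L_2[0,1]$. The constants $c$, $C$, and those implied by $\asymp$, depend only on $s,L,\beta,A,\sigma$. They never depend on $n$, $J$ or $B$.

Let $\kappa_0$ be the positive solution of

$$\Lambda(\kappa_0)=\ell,\qquad\text{where }\Lambda(x)=x\log(1+x/\mu),\quad \ell=\log(e+JB^{-2s}), \tag{3.4}$$

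and define

$$\kappa=\min\{n,\max(1,\kappa_0)\},\qquad \rho=\frac1J+N^{-2s/(2s+1)}+(B\kappa)^{-2s}. \tag{3.5}$$

The number $\kappa$ is the factor by which the order refines the age classes. For a small constant $c_*\in(0,1)$, put $k=\lfloor c_*\kappa\rfloor$ and $h=\lceil BN^{-1/(2s+1)}\rceil/B$. Our final estimate is

$$m^*=\hat m_k\ \text{ if }k\ge R,\qquad m^*=\tilde m_h\ \text{ otherwise}. \tag{3.6}$$

In the statements below, infima are over all estimates based on the observed data.

**Theorem 1.** *Assume* (3.1)–(3.3), *and let $n,J,B\ge1$ be arbitrary.*

(i) *If $f$ is known, then*

$$\inf_{\check m}\ \sup_{\mathcal P}E\|\check m-m\|^2\asymp\rho .$$

(ii) *If $f$ is unknown and ranges over the densities satisfying* (3.2), *then*

$$\inf_{\check m}\ \sup_{\mathcal P,\,f}E\|\check m-m\|^2\asymp\rho+B^{-2(\beta+1)\min(s,1)} .$$

*Both upper bounds are attained by $m^*$, with $c_*$ depending only on $A$ and $\beta$. They hold for any independent centred errors of variance at most $\sigma^2$.*

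**Remark 1.** If $\ell\le\mu$, then $\kappa\asymp\sqrt{\mu\ell}$, which gives (1.3). If $\ell\ge\mu$, then

$$\kappa\asymp\min\Big\{n,\ 1+\frac{\ell}{\log(1+\ell/\mu)}\Big\}.$$

For large $B$ we recover (1.2). For fixed $n$ and $B$, $\rho$ tends to $(Bn)^{-2s}$ as $J\to\infty$.

**Remark 2.** If the order within classes is discarded, the minimax risk is given by (3.5) with $\kappa=1$. The upper bound is (5.5) below. For the lower bound, place in each class a bump of height $cB^{-s}$ that is antisymmetric about $1/2$ in the scale $G_b$. This curve and its negative give the same law to the unordered data.

We now consider the case where only the order is kept. Here neither the absence of noise nor the monotonicity of growth improves the rate.

**Theorem 2.** *Let $B=1$, let $f$ be uniform, and allow any $\sigma\ge0$ in* (3.3). *The minimax risk over $\mathcal P$ is of order*

$$\frac1J+\big\{n\min(n,\log(e+J))\big\}^{-s}. \tag{3.7}$$

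*If $s\ge1$, the same is true over the laws in $\mathcal P$ that are supported on increasing curves.*

For $B=1$, the estimate $m^*$ does not involve $s$, $L$ or $\sigma$. A single estimate therefore attains (3.7) for every $s\le\beta$.

**Corollary.** *Let $s\ge1$. Consider $J$ i.i.d. random distributions on the line, whose quantile functions lie in $\Sigma(s,L)$, and observe $n$ independent draws from each. The minimax risk for their population barycentre, in squared quadratic Wasserstein distance, is of order* (3.7).

The lower bounds above use specially chosen individual components. One might hope that a simple model for these components would allow a faster, nonlinear estimate. The next result gives a lower bound even when they are known exactly.

**Theorem 3.** *Let $f$ be uniform and assume* (3.3). *Suppose that $Z^1,\dots,Z^J$ in* (1.1) *are known real functions on $(0,1)$ that extend holomorphically to the disc $|t-1/2|<1/2$, with modulus at most $L'$. Put $\ell_0=\log(e+J)$. Then, for all $n,J,B\ge1$,*

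$$\inf_{\check m}\ \sup_{m\in\Sigma(s,L)}E\|\check m-m\|^2\ge c\,\big(Bn\ell_0+B^2\ell_0^2\big)^{-s},$$

*where $c$ may also depend on $L'$.*

This covers polynomial components of bounded degree with bounded coefficients, and in particular $Z^j=0$. Thus, if $B=1$ and $(n\ell_0)^s\le J\le e^n$, the rate (3.7) is minimax even when all individuals have the same curve.

Noise is essential in Theorem 3. If $\sigma=0$, $s\ge1$ and $Z^j(t)=2Lt$, then $m+Z^j$ is the quantile function of the pooled heights, and it is estimated with risk $O(1/N)$.

The limit $(Bn)^{-2s}$ reflects an exact loss of identifiability. Call a functional *identified* if it takes the same value on any two laws in $\mathcal P$ that give the same law to the data.

**Theorem 4.** *Assume* (3.1)–(3.3), *with $f$ known, and let $W\in L_2[0,1]$. The functional $\int Wmf$ is identified if and only if, for every $b$, $W\circ G_b^{-1}$ is almost everywhere a polynomial of degree less than $n$.*

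The rank weights therefore reach every identified functional of this form. Finally, the second stage of the procedure of Boularan et al., which concerns the individuals, keeps its usual rate without any ages.

**Theorem 5.** *Assume* (3.1)–(3.3), *with $f$ known, $B=1$ and $s\ge1/2$. Let $\hat X^j=\hat x_1^j\circ F$, computed with $k=\lceil n^{1/(2s+1)}\rceil$, and let $\hat Z^j=\hat X^j-m^*$. Then*

$$E\|\hat X^j-X^j\|^2\le Cn^{-2s/(2s+1)},\qquad E\|\hat Z^j-Z^j\|^2\le C\big(n^{-2s/(2s+1)}+J^{-1}\big).$$

We leave two questions open. For $B>1$, the tuning of $m^*$ uses $s$, and we have not studied a data-driven choice. We also do not determine the exact rate in the setting of Theorem 3 in general, notably when $\log J$ is much larger than $n$.

## 4. An illustration

The study analysed by Boularan et al. (1994) has $J=27$ children and $n=41$ visits. We use only these dimensions, and suppose that the ages are uniform and that only their order is kept.

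By (5.4) below, the measurement errors contribute $\sigma^2/(N\lambda_{n,l})$ to the variance of the $l$th estimated Legendre coefficient, where

$$\lambda_{\nu,l}=\prod_{q=1}^{l}\frac{\nu-q}{\nu+q}. \tag{4.1}$$

With exact ages, their contribution to the usual empirical coefficient is $\sigma^2/N$. The inflation factors are as follows.

| Degree $l$ | 2 | 5 | 10 | 15 | 20 |
|---|---|---|---|---|---|
| $1/\lambda_{41,l}$ | 1.16 | 2.08 | 15.1 | 404 | $4.5\times10^4$ |

The broad shape of growth is thus recovered at little cost, while finer features quickly become very expensive.

For twice differentiable curves and known $f$, the results of Section 3 give the following rates.

| Recorded information | Minimax risk for $m$ |
|---|---|
| Exact ages | $J^{-1}+N^{-4/5}$ |
| Classes without order | $J^{-1}+N^{-4/5}+B^{-4}$ |
| Classes and order, $\ell\le n/B$ | $J^{-1}+N^{-4/5}+(Bn\ell)^{-2}$ |
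| Classes and order, $J\to\infty$ | $(Bn)^{-4}$ |

If $f$ is unknown and twice differentiable, a term $B^{-6}$ must be added to the last two lines.

## 5. Proofs of theorems

**Preliminaries.** Put $\bar s=\min(s,1)$ and $\gamma=\min(s,1/2)$. The count $\nu_b^j$ is binomial with parameters $n$ and $p_b=\int_{I_b}f\in[1/(AB),A/B]$. Given all the counts, the values $G_b(T_i^j)$ in each class are uniform order statistics, independent across classes and individuals.

For a curve $x$, write $x_b=x\circ G_b^{-1}$, so that $\|x\|^2\asymp B^{-1}\sum_b\|x_b\|^2$. By (3.2), composition with $F$ or $F^{-1}$ maps $\Sigma(s,L)$ into $\Sigma(s,CL)$. Moreover, $x_b$ is a piece of $x\circ F^{-1}$ of length $p_b$, rescaled to $[0,1]$. Hence $x\in\Sigma(s,L)$ implies

$$[x_b]_s\le CB^{-s},\qquad |x_b(u)-x_b(v)|\le C(|u-v|/B)^{\bar s}. \tag{5.1}$$

Conversely, suppose that each $x_b$ vanishes at $0$ and $1$ together with its first $r$ derivatives, and that $[x_b]_s\le cB^{-s}$ with $c$ small. Then $x\in\Sigma(s,L)$. We call this *gluing*.

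Let $\Pi_k$ be the orthogonal projection onto the polynomials of degree less than $k$. Jackson's theorem (DeVore and Lorentz, 1993, Chapter 7) gives

$$\|g-\Pi_kg\|\le C[g]_s\,k^{-s}\qquad\text{for }k\ge\lceil s\rceil. \tag{5.2}$$

From $y/(1+y)\le\log(1+y)\le y$ we obtain

$$\sqrt{\mu\ell}\le\kappa_0\le\sqrt{\mu\ell}+\ell. \tag{5.3}$$

We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is subadditive over independent observations.

We use Assouad's lemma in the following form (Tsybakov, 2009, Section 2.7.2). Let $P_\omega$, $\omega\in\{-1,1\}^B$, be laws of the data with targets $m_\omega$. Suppose that the restriction of $m_\omega$ to $I_b$ depends only on $\omega_b$, and that its two possible values are at squared $L_2$ distance at least $d^2/B$. If $H^2(P_\omega,P_{\omega'})\le1$ whenever $\omega$ and $\omega'$ differ in one coordinate, then every estimate has maximal risk at least $cd^2$.

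**Lemma 1.** *Given $X^j=x\in\Sigma(s,L)$ and $\nu_b^j=\nu\ge k$, the function $\hat x_b^j$ has mean $\Pi_kx_b$, and*

$$E\|\hat x_b^j-\Pi_kx_b\|^2\le Ce^{5k^2/\nu}\Big(\frac k\nu+\nu^{-\bar s}\Big)\le C\nu^{-\gamma}e^{6k^2/\nu}.$$

**Proof.** Let $U_{(1)}<\dots<U_{(\nu)}$ be uniform order statistics. Give $\mathbb R^\nu$ the inner product $\langle v,w\rangle_\nu=\nu^{-1}\sum_iv_iw_i$, and define $S:L_2\to\mathbb R^\nu$ by $(Sg)_i=Eg(U_{(i)})$. The adjoint $S^*$ sends a vector to the Bernstein polynomial with those coefficients, so it is injective. Equation (2.1) reads $S^*w_l^\nu=\phi_l$. Thus $\langle w_l^\nu,Sx_b\rangle_\nu=\int\phi_lx_b$, which gives the mean.

For $l<\nu$, the map $S$ sends $u^l$ to the vector with entries

$$\frac{i(i+1)\cdots(i+l-1)}{(\nu+1)\cdots(\nu+l)},$$

and $S^*$ sends the vector with entries $(i-1)\cdots(i-l)$ to $(\nu-1)\cdots(\nu-l)u^l$. Hence $S^*S$ is triangular on the monomials, with diagonal entries (4.1). It is self-adjoint, so $S^*S\phi_l=\lambda_{\nu,l}\phi_l$; this is the formula of Derriennic (1981). It follows that $w_l^\nu=S\phi_l/\lambda_{\nu,l}$, and

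$$\langle w_l^\nu,w_{l'}^\nu\rangle_\nu=\mathbf 1\{l=l'\}/\lambda_{\nu,l}. \tag{5.4}$$

We have $1/\lambda_{\nu,l}\le e^{5l^2/\nu}$. For $l\le\nu/2$ this follows from $(\nu+q)/(\nu-q)\le1+4q/\nu$. For $l>\nu/2$ it follows from $1/\lambda_{\nu,l}\le\binom{\nu+l}{l}\le2^{3l}$.

By (5.4), the errors contribute at most $\sigma^2e^{5k^2/\nu}k/\nu$ to the variance. The remaining randomness comes from $e_i=x_b(U_{(i)})-(Sx_b)_i$. Bessel's inequality gives

$$\sum_{l<k}\langle w_l^\nu,e\rangle_\nu^2\le \exp(5k^2/\nu)\,\langle e,e\rangle_\nu .$$

By (5.1) and Jensen's inequality, $Ee_i^2\le C(\operatorname{Var}U_{(i)})^{\bar s}\le C\nu^{-\bar s}$. This proves the first bound. The second follows from $k/\nu\le\nu^{-1/2}e^{k^2/\nu}$. ∎

**Proof of Theorem 1(i), upper bound.** We first treat the class estimate. On $I_b$, the derivative of an interpolating polynomial is a linear combination of the $R$ increments between the nodes, with coefficients bounded by $C/h$. The interpolation reproduces polynomials of degree $R$. By Taylor's formula, the bias before truncation is at most $Ch^\beta$ for $f$ and $Ch^s$ for $mf$.

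An increment of $\hat F$ has variance at most $Ch/N$. By conditioning on the curves, an increment of $\hat\Gamma$ has variance at most $C(h/N+h^2/J)$. Truncation does not increase the error of $\tilde f_h$, and $|\tilde m_h-m|\le A(|\tilde g_h-mf|+L|\tilde f_h-f|)$. Therefore

$$E\sup_{I_b}|\tilde f_h-f|^2\le C\Big(h^{2\beta}+\frac1{Nh}\Big),\qquad E\|\tilde m_h-m\|^2\le C\Big(h^{2s}+\frac1{Nh}+\frac1J\Big). \tag{5.5}$$

Both bounds are trivial if $Rh>1$. With our choice of $h$, the second is at most $C(J^{-1}+N^{-2s/(2s+1)}+B^{-2s})$. If $k<R$, then $\kappa<R/c_*$ and the result follows.

Suppose now that $k\ge R$. Then $1<\kappa\le\kappa_0$ and $c_*\kappa/2\le k\le c_*\kappa_0$. In particular $\Lambda(k)\le c_*\ell$.

The number $J_b$ of individuals entering $\hat g_b$ is binomial with parameters $J$ and $\pi_b=P(\nu_b^j\ge\nu_0)$, so that $E(J_b+1)^{-1}\le1/(J\pi_b)$. The counts are independent of the curves. Given the counts, the retained $\hat x_b^j$ are therefore independent, with mean $\Pi_km_b$. Lemma 1, (5.1) and (5.2) yield

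$$E\|\hat g_b-m_b\|^2\le C(B\kappa)^{-2s}+CV_b,\qquad V_b=\frac{1+\nu_0^{-\gamma}e^{6k^2/\nu_0}}{J\pi_b}. \tag{5.6}$$

This includes the event $J_b=0$, on which the loss is at most $L^2$.

We claim that, for a constant $C_1$ depending only on $A$,

$$V_b\le\frac CJ\Big\{1+(1+\mu)^{-\gamma}e^{C_1\Lambda(k)}\Big\}. \tag{5.7}$$

If $k\le\mu/(2A)$, then $np_b\ge2$, and Chernoff's bound gives $\pi_b\ge P(\nu_b^j\ge np_b/2)\ge1-e^{-1/4}$. Also $\nu_0\ge c(1+\mu)$ and $k^2/\nu_0\le2Ak^2/\mu\le4A\Lambda(k)$. This proves (5.7) in this case.

If $k>\mu/(2A)$, then $\nu_0=k\le4A\Lambda(k)$ and $\mu\le8A^2\Lambda(k)$. Comparison with a binomial law of parameter $p=1/(2AB)$ gives

$$\pi_b\ge\binom nkp^k(1-p)^{n}\ge\Big(\frac{\mu}{2Ak}\Big)^ke^{-\mu/A}.$$

Thus each of $\log(1/\pi_b)$, $6k$ and $\gamma\log(1+\mu)$ is bounded by a multiple of $\Lambda(k)$ depending only on $A$. This proves (5.7) again.

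If $JB^{-2s}\le1$, or if $e^{C_1c_*\ell}\le(1+\mu)^\gamma$, then (5.7) gives $V_b\le C/J$. In the remaining case we have $1/J\le(e+1)B^{-2s}e^{-\ell}$ and, by (5.3),

$$\kappa^2\le2(1+\mu)\ell^2\le2\ell^2e^{C_1c_*\ell/\gamma}.$$

Consequently

$$(B\kappa)^{2s}V_b\le C\ell^{2s}\exp\big[-\ell\{1-C_1c_*(1+s/\gamma)\}\big].$$

Since $s/\gamma\le1+2\beta$, this is bounded as soon as $4C_1c_*(1+\beta)\le1$. Averaging (5.6) over $b$ completes the proof. ∎

**Proof of Theorem 1(i), lower bound.** The first two terms of $\rho$ are classical, and they persist when the ages are revealed. For $1/J$, let the curves be the constants $\pm L/2$, and compare the probabilities $1/2\pm cJ^{-1/2}$ for the positive sign. For the second term, take $X^j=m$. We then have ordinary Gaussian regression with $N$ observations, whose minimax risk over $\Sigma(s,L)$ is at least $cN^{-2s/(2s+1)}$ (Stone, 1982). It remains to obtain $(B\kappa)^{-2s}$.

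*Step 1: the populations.* Fix a smooth function $\chi$ on $[0,1]$ that vanishes on $[1/4,3/4]$, with $\int_0^{1/4}\chi=1$ and $\int_0^1\chi=0$. Put $\tau_0=1/(2\|\chi\|_\infty)\le1/8$. For $0\le\tau\le\tau_0$, the map

$$\Phi_\tau(v)=v+\tau\int_0^v\chi$$

is an increasing diffeomorphism of $[0,1]$, equal to $v+\tau$ on $[1/4,3/4]$.

Fix also a smooth function $0\le\zeta\le1$, equal to $1$ on $[1/4,3/4]$ and to $0$ near the endpoints. Let $D\ge1$ be an integer and let $K\ge D/\tau_0$; both are chosen in Step 3. Put

$$g(v)=\zeta(v)\sin(\pi Kv),\qquad a=c_0(BK)^{-s}.$$

Given $\omega\in\{-1,1\}^B$, define a random curve $X$ by

$$X_b=\omega_b\,a\,(-1)^{Q_b}\,g\circ\Phi_{Q_b/K}^{-1}, \tag{5.8}$$

where the $Q_b$ are independent and binomial with parameters $D$ and $1/2$.

The derivative of order $q$ of $X_b$ is $O(aK^q)$, so $[X_b]_s\le CaK^s$. By gluing, $X\in\Sigma(s,L)$ if $c_0$ is small. For $u\in[3/8,3/4]$ the sign and the shift cancel, and

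$$X_b(u)=\omega_b\,a\sin(\pi Ku)$$

whatever the value of $Q_b$. Since $K\ge8$, the two possible mean curves on $I_b$ are at squared distance at least $ca^2/B$.

*Step 2: the parity of $Q_b$ is hidden.* Consider one individual and one class, with $\nu$ measurements, and drop the index $b$. Let $U_1,\dots,U_\nu$ be the unsorted uniform variables, and put $V_i=\Phi_{Q/K}^{-1}(U_i)$. This transformation preserves order, so the observations are

$$Y_i=\omega\,a\,(-1)^Qg(V_{(i)})+\varepsilon_i .$$

Given $Q=q$, the vector $V$ has density $p_{q/K}$, where $p_\tau(v)=\prod_{i\le\nu}\{1+\tau\chi(v_i)\}$. Let $\Delta(V)=E\{(-1)^Q\mid V\}$ and $\delta_\nu=E|\Delta(V)|$. The integral formula for a finite difference gives

$$\delta_\nu=2^{-D}\Big\|\sum_{q=0}^D(-1)^q\binom Dq p_{q/K}\Big\|_1\le(2K)^{-D}\sup_{0\le\tau\le\tau_0}\|\partial_\tau^Dp_\tau\|_1 .$$

Now

$$\partial_\tau^Dp_\tau=D!\,p_\tau\sum_{|I|=D}\ \prod_{i\in I}\xi_i,\qquad \xi_i=\frac{\chi(v_i)}{1+\tau\chi(v_i)} .$$

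Under $p_\tau$, the $\xi_i$ are independent, centred and bounded by $1/\tau_0$. The products in the sum are therefore orthogonal, and the Cauchy–Schwarz inequality gives

$$\delta_\nu\le(2K\tau_0)^{-D}D!\binom\nu D^{1/2}.$$

In particular $\delta_\nu=0$ when $\nu<D$. For the binomial count we have $E\binom\nu D\le(A\mu)^D/D!$, so that

$$(E\delta_\nu^2)^{1/2}\le\Big(\frac{A\mu D}{4\tau_0^2K^2}\Big)^{D/2}. \tag{5.9}$$

*Step 3: choice of $D$ and $K$.* Put $M=2+1/s$ and $K=C_2\kappa$, where $C_2=\tau_0^{-1}\max\{4M,(eAM)^{1/2}\}$. We claim that $D\le\tau_0K$ can be chosen so that

$$(E\delta_\nu^2)^{1/2}\le e^{-M\ell}. \tag{5.10}$$

If $\kappa=n$, take $D=n+1$. The left side is then zero.

Otherwise $\kappa=\max(1,\kappa_0)$, so that $\kappa^2\ge\mu$ and $\Lambda(\kappa)\ge\ell$. Put $y=\kappa/\mu$ and $d=\kappa y/(1+y)$. Then $1/2\le d\le\kappa$. Take $D=\lceil2Md\rceil\le4Md$. The fraction in (5.9) is at most $1/\{e(1+y)\}$. Since $y\ge\log(1+y)$, we have

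$$d\{1+\log(1+y)\}\ge\kappa\log(1+y)=\Lambda(\kappa)\ge\ell,$$

and (5.10) follows.

*Step 4: conclusion.* Revealing $V$ can only increase the Hellinger distance, and the law of $V$ does not depend on $\omega$. Put $\theta=(ag(V_{(i)}))_{i\le\nu}$, and let $\bar p$ be the density of the equal mixture of $N(\theta,\sigma^2I)$ and $N(-\theta,\sigma^2I)$. Given $V$, the density of $Y$ is

$$\bar p(y)\big\{1+\omega\,\Delta(V)\tanh(\theta^{\top}y/\sigma^2)\big\}.$$

With $t=|\theta|^2/\sigma^2\le\nu a^2/\sigma^2$, we have

$$\int\tanh^2(\theta^\top y/\sigma^2)\,\bar p(y)\,dy\le\min(1,t+t^2)\le2t .$$

Also $(\sqrt{1+z}-\sqrt{1-z})^2\le2z^2$ for $|z|\le1$, and $\Delta^2\le|\Delta|$. Given $\nu$, the squared Hellinger distance between $\omega=1$ and $\omega=-1$ is thus at most $4\nu a^2\delta_\nu/\sigma^2$.

The classes are independent given the counts, and the law of the counts does not depend on $\omega$. For neighbouring $\omega,\omega'$, the full data therefore satisfy

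$$H^2(P_\omega,P_{\omega'})\le CJa^2E(\nu\delta_\nu)\le Cc_0^2\,e^{\ell}(1+\mu)(E\delta_\nu^2)^{1/2}.$$

This is zero if $\kappa=n$. Otherwise we may assume that $(B\kappa)^{-2s}\ge1/J$, since the bound $c/J$ is already proved. Then $\mu\le\kappa^2\le e^{\ell/s}$, and (5.10) gives $H^2\le Cc_0^2\le1$ for small $c_0$. Assouad's lemma yields a risk of at least $ca^2\ge c(B\kappa)^{-2s}$. ∎

**Proof of Theorem 1(ii).** For the upper bound, only the case $k\ge R$ changes. We have $\hat G_b'\ge B/A^2$ and $\sup_{I_b}|\hat G_b-G_b|\le C\sup_{I_b}|\tilde f_{1/B}-f|$. Write

$$\hat g_b\circ\hat G_b-m=(\hat g_b-m_b)\circ\hat G_b+(m_b\circ\hat G_b-m_b\circ G_b).$$

The integral over $I_b$ of the square of the first term is at most $A^2B^{-1}\|\hat g_b-m_b\|^2$, which was bounded above. By (5.1), (5.5) and Jensen's inequality, the second terms together add at most

$$C\big\{B^{-2(\beta+1)\bar s}+(BN)^{-\bar s}\big\}$$

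to the risk. If $s\ge1$, then $(BN)^{-\bar s}\le1/J$. If $s<1$, we use Bernoulli's inequality, which applies because $\kappa_0\ge1$:

$$\kappa^2/\mu\le(1+\kappa_0/\mu)^{\kappa_0}\le e+J .$$

Hence $(B\kappa)^2\le CBN$, and $(BN)^{-s}\le C\rho$.

For the lower bound, part (i) with $f=1$ gives $c\rho$. To get the other term, let $\delta=cB^{-\beta-1}$ and $F(t)=t+\delta\sin(2\pi Bt)$. For small $c$, the density $F'$ satisfies (3.2), and $F$ fixes every class boundary. For a deterministic curve $x$, the design and curve $(F',x\circ F)$ thus give the same law to the data as $(1,x)$. The minimax risk is at least $\|x\circ F-x\|^2/4$, provided both curves lie in $\Sigma(s,L)$.

If $s\ge1$, take $x(t)=c't$ with $c'$ small, which gives $\|x\circ F-x\|\ge c\delta$. If $s<1$, note that

$$|e^{\mathrm iF(t)/\delta}-e^{\mathrm it/\delta}|=2\big|\sin(\tfrac12\sin2\pi Bt)\big| .$$

Either the real or the imaginary part of $c'\delta^se^{\mathrm it/\delta}$ is therefore an admissible $x$ with $\|x\circ F-x\|\ge c\delta^s$. ∎

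**Proof of Theorem 2.** For $B=1$, (5.3) gives $\kappa^2\asymp n\min\{n,\log(e+J)\}$. Moreover $N^{-2s/(2s+1)}\le\max(J^{-1},n^{-2s})$. Hence $\rho$ is of order (3.7), and the upper bound has already been proved.

The argument for the lower bound $c/J$ does not use the noise. For the other term, use (5.8) with the choices of Step 3, and reveal both $V$ and the sign $\omega(-1)^Q$. Given $V$, this sign has mean $\omega\Delta(V)$. For any $\sigma\ge0$, (5.10) then gives

$$H^2(P_{1},P_{-1})\le2J\,E\delta_\nu\le2J(e+J)^{-2}\le1 .$$

The risk is thus at least $c\kappa^{-2s}$.

If $s\ge1$, add $c_1\Phi_{Q/K}^{-1}$ to the curve (5.8), with $c_1>0$ small. Since $aK\le c_0$, the new curve is increasing and lies in $\Sigma(s,L)$ when $c_0$ is small compared with $c_1$. The observations are shifted by $c_1V_{(i)}$, which is known once $V$ is revealed. The Hellinger bound and the difference of the means are unchanged. For the bound $c/J$, add $c_1t$ to the constant curves. ∎

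**Proof of the Corollary.** On the line, the quadratic Wasserstein distance is the $L_2$ distance between quantile functions, and the barycentre has quantile function $m=EX^j$. The sorted samples are sufficient, and they follow (1.1) with uniform ages, $B=1$ and $\sigma=0$. Projecting $m^*$ onto the closed convex cone of nondecreasing functions does not increase its error. The result follows from Theorem 2. ∎

**Proof of Theorem 3.** Let $K\ge1$ and $a=c_0(BK)^{-s}\le1$, and define

$$g_\alpha(u)=a\{u(1-u)\}^{r+1}\cos\Big(K\log\frac u{1-u}+\alpha\Big).$$

For $q\le r+1$ we have $|g_\alpha^{(q)}(u)|\le CaK^q\{u(1-u)\}^{r+1-q}$. Hence $[g_\alpha]_s\le CaK^s$, and the first $r$ derivatives vanish at the endpoints. By gluing, the curves defined by $(m_\omega)_b=\omega_bg_0$ lie in $\Sigma(s,L)$ for small $c_0$. Their two possible values on a class are at squared distance at least $ca^2/B$ when $K$ is large enough. Since $g_\pi=-g_0$, it suffices to show that the phase $\alpha$ is almost invisible.

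Let $\Psi(v)=1/(1+e^{-v})$ and $\psi=\Psi'=\Psi(1-\Psi)$. Consider one individual with $\nu$ measurements in class $b$, and write $Z_b$ for its known component. The logits of the uniform variables have density $\psi$. Under $g_{Kz}$, with $z$ real, we translate all these logits by $z$, which preserves their order. The density of the observations becomes

$$p_z(y)=\nu!\int_{v_1<\dots<v_\nu}\ \prod_{i=1}^\nu\psi(v_i-z)\,\varphi_\sigma\big(y_i-\theta(v_i,z)\big)\,dv, \tag{5.11}$$

where $\varphi_\sigma$ is the $N(0,\sigma^2)$ density and

$$\theta(v,z)=Z_b(\Psi(v-z))+a\,\psi(v-z)^{r+1}\cos(Kv).$$

The rapidly oscillating factor no longer contains $z$.

The function $\Psi$ maps the strip $|\operatorname{Im}z|<\pi/2$ onto the disc with diameter $(0,1)$. The disc with diameter $I_b$ is contained in that disc. Thus $\theta(v,\cdot)$ is holomorphic on the strip, bounded by $L'+1$, and real on the real axis. By Cauchy's estimate, $|\operatorname{Im}\theta(v,z)|\le C\eta$ when $|\operatorname{Im}z|\le\eta<1$. We also have

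$$|\psi(v\pm\mathrm i\eta)|\le\frac{\psi(v)}{\cos^2(\eta/2)}\le e^{\eta^2}\psi(v),\qquad\int|\varphi_\sigma(y-\theta)|\,dy=e^{(\operatorname{Im}\theta)^2/(2\sigma^2)}.$$

It follows from (5.11) and dominated convergence that, for every Borel set $\mathcal E$, the function $P(z)=\int_{\mathcal E}p_z$ is holomorphic on $|\operatorname{Im}z|<1$, with

$$|P(z)|\le e^{C\nu\eta^2}\qquad\text{for }|\operatorname{Im}z|\le\eta<1 .$$

On the real axis $P$ has period $2\pi/K$, because $g_{Kz}$ does. It therefore has this period on the whole strip. Moving the path of integration to $\operatorname{Im}z=\pm\eta$ shows that its $l$th Fourier coefficient has modulus at most $e^{C\nu\eta^2-|l|K\eta}$. Summing over odd $l$, we obtain

$$|P(0)-P(\pi/K)|\le5e^{C\nu\eta^2-K\eta}\qquad\text{if }K\eta\ge1 .$$

This bounds the total variation distance between the laws under $g_0$ and $-g_0$, and $H^2$ is at most twice that distance.

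For the binomial count, $Ee^{C\nu\eta^2}\le e^{C'\mu\eta^2}$. Choose

$$\eta^2=\frac{\ell_0}{\mu+\ell_0},\qquad K=C_3\sqrt{\ell_0(\mu+\ell_0)},$$

with $C_3\ge C'+3$ large enough. Then $K\eta=C_3\ell_0$ and $\mu\eta^2\le\ell_0$. For neighbouring $\omega,\omega'$ we get

$$H^2(P_\omega,P_{\omega'})\le10Je^{-3\ell_0}\le1 .$$

Assouad's lemma gives the lower bound $ca^2$, which is the stated one. ∎

**Proof of Theorem 4.** We have $\int Wmf=\sum_bp_b\int W_bm_b$. The event $\nu_b^j=n$ has positive probability. By Lemma 1 with $k=n$, the conditional mean of $\hat x_b^j$ on this event is $\Pi_nm_b$. This proves sufficiency.

Conversely, fix $b$ and a smooth function $g$ supported in $[\alpha,\alpha+w]\subset(0,1)$. Consider the curve with $x_b=g(\cdot-\tau)$ that vanishes on the other classes, where $\tau\ge0$ is small. After multiplying $g$ by a constant, this curve lies in $\Sigma(s,L)$.

Given $\nu\le n$ points in the class, the numbers to the left of, inside and to the right of $[\alpha+\tau,\alpha+w+\tau]$ are multinomial, with probabilities $(\alpha+\tau,\,w,\,1-\alpha-w-\tau)$. Given these numbers, the law of the observations does not depend on $\tau$. The configurations with no point inside all give pure noise, and their total probability is $(1-w)^\nu$. Every other configuration has a probability that is a polynomial in $\tau$ of degree at most $n-1$.

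The law of one individual's data is therefore a polynomial in $\tau$ of degree less than $n$. Give the shifts $\tau=q\delta$, $0\le q\le n$, the weights $2^{1-n}\binom nq$, using even $q$ for one population and odd $q$ for another. These two populations give the same law to the data. If the functional is identified, then

$$\sum_{q=0}^n(-1)^q\binom nq\int W_b(u)\,g(u-q\delta)\,du=0$$

for all small $\delta>0$. Dividing by $\delta^n$ and letting $\delta\to0$ gives $\int W_b\,g^{(n)}=0$. Hence the $n$th distributional derivative of $W_b$ vanishes, and $W_b$ is a polynomial of degree less than $n$. ∎

**Proof of Theorem 5.** Since $s\ge1/2$, we have $k\le n$, $k^2\le4n$ and $\bar s\ge2s/(2s+1)$. Lemma 1 with $\nu=n$, together with (5.2), gives

$$E\|\hat X^j-X^j\|^2\le C\big(k^{-2s}+k/n+n^{-\bar s}\big)\le Cn^{-2s/(2s+1)}.$$

If $k<\lceil s\rceil$, the bias bound holds simply because $X^j$ is bounded. By Theorem 1(i) and $\kappa\ge\sqrt n$, we have $E\|m^*-m\|^2\le C(J^{-1}+n^{-2s/(2s+1)})$. The second assertion follows from the triangle inequality. ∎
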